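# A Convex Mean-Shift Penalty for Nearly Dimension-Free Robust Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to handle outliers in multivariate regression is to give each row a mean-shift parameter and penalize the shifts. The known contamination errors of this approach grow polynomially with the number $q$ of responses. We show that a convex penalty, fixed before the responses are seen, avoids this growth. Its basic form is a sum of logarithmically many Outlier Pursuit norms. For location estimation with clean empirical covariance at most $\sigma^2I$ and an outlier fraction $\epsilon<1/10$, its error is $\mathcal O(\sigma\sqrt\epsilon\log^{3/2}(2q))$. A related deterministic bound holds for regression when no small set of rows has high leverage.

A lifted form removes the logarithm. Assume $p$ well-conditioned sub-Gaussian covariates, independent sub-Gaussian noise, $\epsilon\le c/\log(p+q)$, and $N\ge(p+q)^{4k}$ samples, where $k$ is even and $4\le k\le\log(1/\epsilon)$. The Frobenius error at rank $r$ is then $\mathcal O(\sigma\sqrt{r(p+q)/N}+\sigma k\epsilon^{1-2/k})$, even if covariates are also corrupted. Both estimators are semidefinite programs, tuned with bounds on $\sigma$ and $\epsilon$. Both are also M-estimators with a jointly convex loss and matrix nuisance parameters.

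## 1 Introduction

When many responses are recorded on each unit, one faulty unit can distort all of them at once. The mean-shift model describes this situation:

$$Y=XB^*+C^*+\mathcal E. \tag{1}$$

Here $X\in\mathbb R^{N\times p}$ is the design, $B^*\in\mathbb R^{p\times q}$ has rank at most $r$, and $\mathcal E$ is noise. The matrix $C^*$ has at most $O$ nonzero rows, which an adversary may choose after seeing $X$ and $\mathcal E$. We take $1\le r\le\min(p,q)$ and $O\ge1$, and write $\epsilon=O/N$. The usual estimator minimizes

$$\tfrac12\|Y-XB-C\|_F^2+\Omega(C)+\mu\mathcal P(B), \tag{2}$$

where $\Omega$ encourages row sparsity and $\mathcal P$ encourages low rank (She & Owen, 2011; She & Chen, 2017).

For one response, the $\ell_1$ penalty turns (2) into Huber's estimator, which is nearly optimal (Dalalyan & Thompson, 2019). With many responses the guarantees deteriorate. The D4R estimator (Anonymous, 2026), which is our starting point, uses row-wise hard thresholding and has error

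$$\sigma\sqrt{r(p+q)/N}+\sigma\epsilon(q+\log N). \tag{3}$$

For Gaussian data under Huber contamination, the minimax rate has only $\sigma\epsilon$ as its second term (Gao, 2020).

It is natural to blame formulation (2), and convex penalties in particular. Classical convex losses have bias of order $\epsilon\sqrt q$ even for estimating a mean (Lai et al., 2016; Prasad et al., 2019). Efficient dimension-free methods work differently: they search for a subset or reweighting of the data with well-behaved moments.

We show that (2) can be nearly dimension-free with a convex penalty, provided that the penalty couples the rows. Our **contributions** are the following.

1) We construct an explicit norm $\Omega$ that does not depend on the data. Under deterministic noise and leverage conditions, its operator-norm contamination error pays only $\log^{3/2}(2q)$ for the dimension (Theorem 4). For means with bounded empirical covariance and $\epsilon<1/10$, this is optimal up to that factor (Corollary 6).

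2) We construct a lifted penalty that depends on the design but not on $Y$. It replaces the second term of (3) by $\sigma k\epsilon^{1-2/k}$ and tolerates corrupted covariates (Theorem 7). This requires independent sub-Gaussian design and noise, a well-conditioned design, $\epsilon\le c/\log(p+q)$, an even $k$ with $4\le k\le\log(1/\epsilon)$, and $N\ge(p+q)^{4k}$.

3) We show that both estimators are ordinary convex empirical risk minimizers once logarithmically many nuisance matrices are added (Proposition A.1).

**Notations.** Rows of a matrix $Z$ are written as column vectors $z_i$, and $Z_T$ is the submatrix with rows in $T$. The rows of $\mathcal E$ are $e_i$. The operator, nuclear and Frobenius norms are $\|Z\|$, $\|Z\|_*$ and $\|Z\|_F$. We put $\|Z\|_{2,1}=\sum_i\|z_i\|$, let $\|Z\|_{2,0}$ count the nonzero rows, and define

$$\|Z\|_{[m]}=\max_{|T|\le m}\|Z_T\|.$$

Thus $\|Z\|_{[N]}=\|Z\|$. The matrix $P_X$ projects onto the column space of $X$, and $D_w=\mathrm{diag}(w)$. Finally, $d=p+q$. Unspecified constants, including those in $\lesssim$, depend only on $K$ and $C_L$ in Assumption 1.

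## 2 Related Work

**Mean-Shift Penalization.** She & Owen (2011) relate penalties on $C$ to robust losses. She & Chen (2017) treat reduced-rank regression, and D4R bounds the error of $B$ in a distributed setting. The closest work on dimension dependence is Collier & Dalalyan (2019). For a Gaussian mean, their group lasso has a contamination term of order $\epsilon\sqrt q$, which they improve by an iterative procedure. These penalties all act on each row separately. We know of no earlier convex mean-shift penalty whose contamination error avoids a power of $q$.

**Dimension-Free Robust Estimation.** Efficient methods originate with Diakonikolas et al. (2016) and Lai et al. (2016). Later approaches include nonconvex optimization over weights (Cheng et al., 2020; Oliveira et al., 2026) and sum-of-squares relaxations (Hopkins & Li, 2018; Kothari et al., 2018; Bakshi & Prasad, 2021). The latter give error $\epsilon^{1-\mathcal O(1/k)}$ for sub-Gaussian means and single-response regression (Diakonikolas et al., 2024). Those relaxations are convex, but the responses enter their constraints, which describe a search for a clean subset. In (2), the objective is jointly convex in $(Y,B,C)$. We do not improve their exponents. Our result is that convex M-estimation can attain exponents of the same kind.

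**Ingredients from Earlier Work.** Our building block is the Outlier Pursuit objective (Xu et al., 2012; McCoy & Tropp, 2011). Summing it over dyadic scales is the $K$-method of interpolation (Bergh & Löfström, 1976). The passage to successively smaller subspaces in our proof echoes the recursion of Lai et al. (2016).

The lifted penalty draws on three further ideas: bounding the product of covariate and score (Krasker & Welsch, 1982), testing with low-degree polynomials (Diakonikolas et al., 2018), and the pseudo-expectations of the sum-of-squares literature. Its analysis uses the comparison theorem of van Handel (2025).

## 3 Convex Mean-Shift Framework

We specify the penalty through a closed convex set $\mathcal S\subset\mathbb R^{N\times q}$ of permitted scores, with $0\in\mathcal S$:

$$\Omega(C)=\sup_{\Psi\in\mathcal S}\langle\Psi,C\rangle .$$

Let $R=Y-XB$, and let $\Pi_{\mathcal S}$ denote Euclidean projection onto $\mathcal S$. By Moreau's decomposition, the optimal shift in (2) is $C=R-\Pi_{\mathcal S}(R)$. The remaining loss is convex and continuously differentiable:

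$$L(R)=\max_{\Psi\in\mathcal S}\Big\{\langle\Psi,R\rangle-\tfrac12\|\Psi\|_F^2\Big\},\qquad \nabla L(R)=\Pi_{\mathcal S}(R). \tag{4}$$

To motivate the construction, suppose we limit the influence of outliers by bounding $\|\Psi\|$. Distant outliers then use up this budget in their own directions, leaving none for clean rows. If row norms are bounded too, they can exhaust only a subspace of limited dimension. We serve that subspace with a second budget, whose row bound is smaller, and then repeat.

Fix a dimension $D$ and integers $2\le s\le m\le N$. Put

$$J=\max\{1,\lceil\log_4D\rceil\},\qquad \ell=J+1,\qquad t_j=2^j/\sqrt s .$$

Define the following subsets of $\mathbb R^{N\times D}$ and their Minkowski sum:

$$\begin{aligned}
\mathcal K_0&=\{Z:\max_i\|z_i\|\le\ell t_0\},\\
\mathcal K_j&=\{Z:\|Z\|_{[m]}\le1,\ \max_i\|z_i\|\le t_j\},\quad 1\le j\le J,\\
\mathcal K&=\mathcal K_0+\mathcal K_1+\dots+\mathcal K_J .
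\end{aligned}$$

The triangle inequality gives

$$\|Z\|_{[s]}\le2\ell-1\qquad\text{for all }Z\in\mathcal K. \tag{5}$$

Given $\lambda>0$ and closed convex sets $\Gamma_i\subset\mathbb R^q\times\mathbb R^D$ containing the origin, let

$$\mathcal S=\{\Psi:\text{ some }Z\in\lambda\mathcal K\text{ has }(\psi_i,z_i)\in\Gamma_i\text{ for all }i\}. \tag{6}$$

This set is convex, and it is closed because $\mathcal K$ is compact. Unless stated otherwise, $m=N$.

**The basic penalty.** Take $D=q$ and $\Gamma_i=\{(\psi,z):z=\psi\}$. Then $\mathcal S=\lambda\mathcal K$. Support functions add under Minkowski sums, so for $m=N$,

$$\Omega(C)=\frac{\lambda\ell}{\sqrt s}\|C\|_{2,1}+\lambda\sum_{j=1}^J\min_{C'}\Big\{\|C-C'\|_*+\frac{2^j}{\sqrt s}\|C'\|_{2,1}\Big\}. \tag{7}$$

**The lifted penalty.** Fix an even $k$. Let $H_\alpha$ be the orthonormal Hermite polynomials for the standard Gaussian measure $\gamma$ on pairs $(u,v)\in\mathbb R^p\times\mathbb R^q$. Let $D$ be the number of multi-indices with $1\le|\alpha|\le2k$.

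Each $z\in\mathbb R^D$ defines a linear functional on polynomials of degree at most $2k$, by $\tilde{\mathbb E}_z1=1$ and $\tilde{\mathbb E}_zH_\alpha=z_\alpha$. For a covariate vector $x$, set

$$\Gamma(x)=\Big\{(\psi,z):\ \tilde{\mathbb E}_zf^2\ge0\text{ whenever }\deg f\le k,\quad x\psi^\top=c_0^2K\sigma\,\tilde{\mathbb E}_z[uv^\top]\Big\}. \tag{8}$$

Here $K$ and $\sigma$ are the scales in Assumption 1, and $c_0$ is the absolute constant of Lemma C.2. The origin belongs to $\Gamma(x)$ because $\tilde{\mathbb E}_0$ is the Gaussian expectation. We take $\Gamma_i$ to be (8) at the $i$-th observed covariate.

For $m=N$, both versions of (2), with the nuclear-norm regularizers used below, are semidefinite programs of size polynomial in $N$, $d$ and $D$ (Appendix A).

## 4 Theoretical Analysis

The probabilistic results use the first assumption below. The second is needed only for Corollary 5.

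**Assumption 1.** *The vectors $x_1,\dots,x_N,e_1,\dots,e_N$ are independent and centered. The $x_i$ are identically distributed, with $\|x_i\|_{\psi_2}\le K$ and $\mathbb Ex_ix_i^\top\succeq C_LI$ for some $C_L>0$. The noise vectors satisfy $\|e_i\|_{\psi_2}\le\sigma$.*

**Assumption 2.** *For a sufficiently large constant $C_1$,*
$$N\ge C_1\log^3(2q)\,\big(p+O\log(eN/O)\big).$$

Assumption 1 contains the distributional setting of D4R. It also permits dependence among the responses.

All our bounds rest on one deterministic fact: however large the outliers are, they can change the scores of only a few other rows.

**Proposition 3.** *Let $R\in\mathbb R^{N\times q}$, and let $S$ be a set of at most $s/2$ rows. Suppose that $A,A'\in\mathbb R^{N\times D}$ satisfy*

$$\|A_{S^c}\|_{[m]}\le\frac{\lambda}{4\sqrt\ell},\qquad\max_i\|a_i'\|\le\frac{\lambda J}{\sqrt s},\qquad(r_i,a_i+a_i')\in\Gamma_i\ \text{ for }i\notin S.$$

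*Then $\Pi_{\mathcal S}(R)$ agrees with $R$ outside a set $T\supseteq S$ of at most $s$ rows.*

The gradient in (4) is therefore exactly the least-squares gradient outside $T$, while (5) controls it on $T$. We first apply this to the basic penalty. As in Chen et al. (2013), we regularize the fitted values.

**Theorem 4.** *In model (1), let $X$ have full column rank, let $s\ge2O$, and put $\kappa=\|P_X\|_{[s]}$. Use the basic penalty with any $m\in[s,N]$, and take $\mathcal P(B)=\|XB\|_*$. Suppose that*

$$8\sqrt\ell\,\|\mathcal E\|_{[m]}\le\lambda,\qquad\|P_X\mathcal E\|+2\ell\kappa\lambda\le\mu\le\frac{\lambda}{24\sqrt\ell}. \tag{9}$$

*Then (2) has a minimizer. Every minimizer satisfies $\operatorname{rank}\hat B\le r$, $\|\hat C\|_{2,0}\le s$, and*

$$\|X(\hat B-B^*)\|\le2\mu,\qquad\|X(\hat B-B^*)\|_F\le2\sqrt{2r}\,\mu .$$

No randomness is assumed here. Condition (9) can be met whenever $\kappa\le1/(96\ell^{3/2})$, which says that no $s$ rows carry much of the leverage.

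**Corollary 5.** *Under Assumptions 1 and 2, use the estimator of Theorem 4 with $s=2O$ and the tuning in (B.3). With probability at least $0.99$,*

$$\|\hat B-B^*\|\lesssim\sigma\sqrt{\frac{p+q}N}+\sigma\log^{3/2}(2q)\times\begin{cases}\sqrt{p/N+\epsilon\log(e/\epsilon)},&m=N,\\[2pt] \epsilon\log(e/\epsilon),&m=s.\end{cases}$$

*The Frobenius error is at most $\sqrt{2r}$ times this bound.*

The case $m=N$ is the tractable penalty (7). The case $m=s$ shows that convexity is compatible with nearly linear contamination error at nearly linear sample size. We do not claim an efficient algorithm for $m=s$.

For location estimation, the fraction of outliers may be constant.

**Corollary 6.** *Let $N$ points in $\mathbb R^q$ have mean $\bar y$ and empirical covariance at most $\sigma^2I$. Replace at most $O<N/10$ of them arbitrarily. Solve (2) with $X=\mathbf 1$, $\mu=0$, and penalty (7), where $s=2O$ and $\lambda=4\sigma\sqrt{\ell N}$. Every minimizer satisfies*

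$$\|\hat B^\top-\bar y\|\le15\,\sigma\,\ell^{3/2}\sqrt\epsilon .$$

Under this hypothesis, an error of order $\sigma\sqrt\epsilon$ is unavoidable for any estimator, even when $q=1$.

Our last result removes both the logarithm and the factor $\sqrt r$ from the contamination term.

**Theorem 7.** *Suppose Assumption 1 holds. Let an adversary replace at most $O$ of the pairs $(x_i,\,B^{*\top}x_i+e_i)$ by arbitrary pairs. Assume, for a sufficiently small constant $c$ and an even integer $k$, that*

$$\epsilon\le\frac c{\log d},\qquad4\le k\le\log(1/\epsilon),\qquad N\ge d^{4k}.$$

*Apply (2) to the observed data with the lifted penalty, $\mathcal P(B)=\|B\|_*$, and*

$$s=4O,\qquad\lambda=8\cdot16^k\sqrt{\ell N},\qquad\mu=C_2\sigma\sqrt{Nd},$$

*where $C_2$ is a sufficiently large constant. With probability at least $0.99$, every $(\hat B,\hat C)$ whose objective is within $\sigma^2$ of the infimum satisfies*

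$$\|\hat B-B^*\|_F\lesssim\sigma\sqrt{\frac{r(p+q)}N}+\sigma k\,\epsilon^{1-2/k}. \tag{10}$$

The second term of (10) involves none of $p$, $q$ and $r$. For fixed $k$ the program has polynomial size. With the largest admissible $k$, and the corresponding sample size $d^{\mathcal O(\log(1/\epsilon))}$, that term is of order $\sigma\epsilon\log(1/\epsilon)$. This is within a factor $\log(1/\epsilon)$ of the minimax contamination term in Gao (2020).

The restriction on $\epsilon$ is of the kind D4R already imposes, since it requires $\epsilon\log N$ to be small. Our sample-size requirement is much stronger than that of D4R.

## 5 Conclusion

Under the conditions above, the polynomial dimension factor in mean-shift regression can be removed without giving up convexity. The basic penalty reduces it to a logarithmic factor in operator norm. With polynomially many sub-Gaussian samples and $\epsilon\le c/\log d$, the lifted penalty gives a dimension-free contamination term in Frobenius norm.

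We do not know whether the logarithm in Corollary 6 is necessary. We have not studied numerical performance or the number of communication rounds needed for distributed optimization.

## A Optimization and M-Estimation Form

Let $m=N$. The set (6) is a projection of a set defined by linear equations and linear matrix inequalities of polynomial size. In particular, the first condition in (8) says that a moment matrix, affine in $z$, is positive semidefinite. All the inequalities hold strictly at the origin. Conic duality therefore gives a semidefinite representation of $\Omega$, and hence of (2).

For $D\times D$ matrices $W=(W_1,\dots,W_J)$ with $W_j\succeq0$, define

$$\mathcal L_i(y;W)=\sup\Big\{\langle\psi,y\rangle-\tfrac12\|\psi\|^2-\sum_{j=1}^J\zeta_j^\top W_j\zeta_j\Big\}.$$

The supremum runs over $\psi,\zeta_0,\dots,\zeta_J$ such that $(\psi,\sum_{j=0}^J\zeta_j)\in\Gamma_i$, $\|\zeta_0\|\le\lambda\ell t_0$, and $\|\zeta_j\|\le\lambda t_j$ for $j\ge1$.

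**Proposition A.1.** *Each $\mathcal L_i$ is finite and jointly convex in $(y,W)$, and*

$$L(Y-XB)=\min_{W_1,\dots,W_J\succeq0}\Big\{\sum_{i=1}^N\mathcal L_i(y_i-B^\top x_i;W)+\lambda^2\sum_{j=1}^J\operatorname{tr}W_j\Big\}.$$

*Proof.* The function $\mathcal L_i$ is a supremum of affine functions and lies in $[0,\|y\|^2/2]$. Write $Z=\sum_jZ_j$ in (6). The only constraints in (4) that couple rows are $Z_j^\top Z_j\preceq\lambda^2I$ for $j\ge1$. They are convex and strictly feasible at the origin. Lagrange duality with multipliers $W_j$ therefore holds with attainment, and the Lagrangian separates over rows. □

The matrices $W_j$ play the role of Huber's (1981) concomitant scale. For the basic penalty, all rows have the same loss. For the lifted penalty, $\mathcal L_i$ depends on $i$ only through $x_i$. With distributed data, one subgradient evaluation needs $pq+JD^2$ numbers from each machine, whatever its sample size.

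## B Proofs of Main Results

### B.1 Step 1: Outliers affect few rows (Proposition 3)

Let $\Psi=\Pi_{\mathcal S}(R)$. Choose $Z_j\in\mathcal K_j$ such that $Z=\lambda\sum_{j=0}^JZ_j$ witnesses $\Psi\in\mathcal S$. Let $\bar A$ be $A/\lambda$ with the rows in $S$ set to zero. Then $\|\bar A\|_{[m]}^2\le1/(16\ell)$.

**Measuring the budget in use.** Consider the polytope

$$\mathcal W=\Big\{w\in[0,1]^N:\sum_iw_i\le s\Big\}.$$

It is the convex hull of the indicators of sets of size at most $s$. For $w\in\mathcal W$ and $1\le j\le J$, put $P_j=Z_j^\top D_wZ_j$. Since $s\le m$,

$$0\preceq P_j\preceq I,\qquad\|P_j\|_F^2\le\operatorname{tr}P_j\le st_j^2=4^j .$$

Define $Q_J=I$ and $Q_{j-1}=Q_jP_j$. Then

$$\|Q_j\|\le1,\qquad\|Q_j\|_F^2\le4^{j+1}\qquad(0\le j\le J).$$

For $j=J$ the second bound uses $D\le4^J$. For $j<J$ it uses $\|Q_j\|_F\le\|P_{j+1}\|_F$. Now set

$$\pi_i(w)=\sum_{j=0}^J\frac{\|Q_j^\top\bar a_i\|^2}{t_j^2}.$$

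Every set $U$ of at most $s$ rows satisfies

$$\sum_{i\in U}\pi_i(w)\le\|\bar A_U\|^2\sum_{j=0}^J\frac{\|Q_j\|_F^2}{t_j^2}\le\frac{4s\ell}{16\ell}=\frac s4 . \tag{B.1}$$

Hence at most $s/2$ indices have $\pi_i(w)>1/2$. Otherwise $\lfloor s/2\rfloor+1\le s$ of them would violate (B.1).

**Choosing the weights.** Define a continuous map on $\mathcal W$ by

$$f_i(w)=\begin{cases}1,&i\in S,\\ \min\{1,(2\pi_i(w)-1)_+\},&i\notin S.\end{cases}$$

The vector $f(w)$ has at most $s$ nonzero entries, so $f$ maps $\mathcal W$ into itself. Let $w$ be a fixed point, which exists by Brouwer's theorem, and put $T=\{i:w_i=1\}$. Then $S\subseteq T$ and $|T|\le s$. For $i\notin T$ we have $\pi_i(w)<1$, and therefore

$$\|Q_j^\top\bar a_i\|\le t_j\qquad(0\le j\le J). \tag{B.2}$$

**Fitting the clean rows.** Define

$$\Phi_0=\bar AQ_0+A'/\lambda,\qquad\Phi_j=\bar AQ_j(I-P_j)\quad(1\le j\le J).$$

Since $Q_j(I-P_j)=Q_j-Q_{j-1}$, these matrices sum to $\bar A+A'/\lambda$. We claim that

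$$Z_j':=D_wZ_j+(I-D_w)\Phi_j\in\mathcal K_j\qquad(0\le j\le J).$$

Rows in $T$ are unchanged. For $i\notin T$, (B.2) bounds the $i$-th row of $\Phi_j$ by $t_j$ when $j\ge1$, and by $t_0+Jt_0=\ell t_0$ when $j=0$. So the row constraints hold by convexity.

Next let $j\ge1$, $|U|\le m$ and $\|v\|=1$. Convexity of the square gives

$$\begin{aligned}
\|(Z_j')_Uv\|^2&\le v^\top P_jv+\|\bar A_UQ_j(I-P_j)v\|^2\\
&\le v^\top\big(P_j+(I-P_j)^2\big)v\le1 .
\end{aligned}$$

This proves the claim.

**Conclusion.** Put $\Psi'=D_w\Psi+(I-D_w)R$ and $Z'=\lambda\sum_jZ_j'\in\lambda\mathcal K$. For $i\in S$, the pair $(\psi_i',z_i')$ equals $(\psi_i,z_i)$. For $i\notin S$, it equals

$$w_i(\psi_i,z_i)+(1-w_i)(r_i,a_i+a_i').$$

In both cases it lies in $\Gamma_i$, so $\Psi'\in\mathcal S$. Moreover,

$$\|R-\Psi'\|_F=\|D_w(R-\Psi)\|_F\le\|R-\Psi\|_F .$$

The projection is unique, so $\Psi'=\Psi$. This means that $\psi_i=r_i$ whenever $w_i<1$. □

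### B.2 Step 2: The basic penalty (Theorem 4)

Let $\bar X=X(X^\top X)^{-1/2}$. Its columns are orthonormal, and $\|\bar X\|_{[s]}=\kappa$. Write $XB=\bar XM$, $XB^*=\bar XM^*$ and $\Theta=M-M^*$. After eliminating $C$, the objective is

$$L(Y-\bar XM)+\mu\|M\|_* .$$

Suppose $\|\Theta\|\le3\mu$, and put $A=\mathcal E-\bar X\Theta$. By (9), $\|A\|_{[m]}\le\lambda/(4\sqrt\ell)$. The residual agrees with $A$ outside the support of $C^*$. Proposition 3 with $A'=0$ shows that its score $\Psi$ agrees with $A$ outside a set $T$ of at most $s$ rows. Thus

$$\bar X^\top\Psi=-\Theta+\Xi,\qquad\Xi=\bar X^\top\mathcal E+\bar X_T^\top(\Psi-A)_T .$$

By (5) and (9),

$$\|\Xi\|\le\|P_X\mathcal E\|+2\ell\kappa\lambda\le\mu .$$

Take any minimizer over the compact ball $\|\Theta\|\le3\mu$. Its optimality condition is

$$-\Theta+\Xi=\mu G+V,$$

where $G\in\partial\|M\|_*$ and $V$ lies in the normal cone of the ball. In particular, $\|G\|\le1$ and $\langle V,\Theta\rangle=3\mu\|V\|_*$. Taking the inner product with $V$ gives

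$$\|V\|_F^2=-3\mu\|V\|_*+\langle V,\Xi-\mu G\rangle\le-\mu\|V\|_* .$$

So $V=0$. The point is therefore a global minimizer, and $\|\Theta\|=\|\Xi-\mu G\|\le2\mu$.

If a global minimizer lay outside the ball, convexity would produce one on its boundary, which we have just excluded. Hence the argument applies to every global minimizer.

The equation $M+\mu G=M^*+\Xi$ says that $M$ is obtained by soft-thresholding the singular values of $M^*+\Xi$ at level $\mu$. By Weyl's inequality, at most $r$ of these exceed $\mu$. Thus $\operatorname{rank}M\le r$ and $\|\Theta\|_F\le\sqrt{2r}\|\Theta\|$. Finally, $\hat C=R-\Psi$ is supported on $T$. □

### B.3 Step 3: Rates for the basic penalty (Corollaries 5 and 6)

**Corollary 5.** By Lemma C.1, with probability at least $0.99$, we have $X^\top X\succeq C_LNI/2$ and, for a constant $C_3$,

$$\kappa\le\bar\kappa:=C_3\sqrt{\frac{p+s\log(eN/s)}N},\qquad\|P_X\mathcal E\|\le C_3\sigma\sqrt d,$$

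$$\|\mathcal E\|_{[m]}\le C_3\sigma\sqrt{q+m\log(eN/m)} .$$

Choose

$$\lambda=48C_3\sigma\sqrt{\ell\,\big(d+m\log(eN/m)\big)},\qquad\mu=C_3\sigma\sqrt d+2\ell\bar\kappa\lambda . \tag{B.3}$$

Assumption 2 gives $96\ell^{3/2}\bar\kappa\le1$, so (9) holds. Theorem 4 then yields

$$\|\hat B-B^*\|\lesssim\frac\mu{\sqrt N}\lesssim\sigma\sqrt{\frac dN}+\sigma\ell^{3/2}\bar\kappa\sqrt{\frac{m\log(eN/m)}N}.$$

For $m=N$, this is the stated bound. For $m=s$, Assumption 2 also gives $\ell^3\epsilon\log(e/\epsilon)\lesssim1$. The part of the last term that contains $\sqrt{p/N}$ is then absorbed by the first term. □

**Corollary 6.** Let $e_i$ be the clean points minus $\bar y$. Then $\sum_ie_i=0$ and $\|\mathcal E\|\le\sigma\sqrt N=\lambda/(4\sqrt\ell)$.

Write $\Delta=B^\top-\bar y$, and suppose $\|\Delta\|\le\rho:=\lambda J/\sqrt s$. Apply Proposition 3 with $A=\mathcal E$ and $a_i'=-\Delta$. The gradient of the objective is

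$$-\sum_i\psi_i=(N-|T|)\Delta-\sum_{i\in T}(\psi_i-e_i).$$

By (5), the last sum has norm at most $2\ell\lambda\sqrt s$. The radial derivative is therefore positive when

$$\rho_0:=\frac{2\ell\lambda\sqrt s}{N-s}<\|\Delta\|\le\rho .$$

Since $\ell\le2J$ and $s<N/5$, we have $\rho_0<\rho$. By convexity, the objective increases along every ray beyond radius $\rho_0$. Thus every minimizer satisfies

$$\|\Delta\|\le\rho_0\le10\sqrt2\,\sigma\ell^{3/2}\sqrt\epsilon .\qquad\square$$

### B.4 Step 4: The lifted penalty (Theorem 7)

Rescale the covariates and responses so that $c_0K=c_0\sigma=1$. The factor in (8) becomes one, and the optimization tolerance becomes at most one. Write $X$ for the clean design and $(\tilde X,Y)$ for the observed data.

The hypotheses give $N\ge d^{16}$ and $N\ge1/\epsilon$. So $p/N$ and $\epsilon$ are as small as needed when $c$ is small. With probability at least $0.99$, Lemma C.4 holds and Lemma C.1 gives

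$$\|X^\top\mathcal E\|\le\mu,\qquad\|X\|_{[s]}^2\lesssim p+O\log(1/\epsilon),\qquad X_{T^c}^\top X_{T^c}\succeq c_1NI\ \text{ for all }|T|\le s, \tag{B.4}$$

for a constant $c_1>0$. The last bound follows by subtracting $\|X\|_{[s]}^2$ from the least eigenvalue of $X^\top X$. This event involves only the clean data, and the rest of the proof is deterministic.

**Applying Proposition 3.** Let $B=B^*+\Delta$ with

$$\|\Delta\|_F\le\rho:=\sqrt O/\|X\|_{[s]},$$

and put $\theta_i=\Delta^\top x_i$. At most $O$ indices have $\|\theta_i\|>1$, because any $O+1\le s$ rows satisfy $\sum_i\|\theta_i\|^2\le O$. Let $S$ consist of these indices and the corrupted ones. Then $|S|\le s/2$.

For $i\notin S$ the residual is $r_i=e_i-\theta_i$. Lemma C.4 supplies vectors $a_i$ with $(r_i,a_i)\in\Gamma(x_i)$ and

$$\|A_{S^c}\|\le2\cdot16^k\sqrt N=\frac\lambda{4\sqrt\ell}.$$

Proposition 3 now gives a set $T\supseteq S$ with $|T|\le s$ such that

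$$\tilde X^\top\Psi=X^\top\mathcal E-X_{T^c}^\top X_{T^c}\Delta-X_T^\top\mathcal E_T+\tilde X_T^\top\Psi_T . \tag{B.5}$$

Lemma C.3 bounds each of the last two terms in Frobenius norm by

$$\eta=2ks\big(1+2\ell\lambda/\sqrt s\big)^{1/k}.$$

For $\tilde X_T^\top\Psi_T$, its hypothesis follows from (5). For $X_T^\top\mathcal E_T$, it follows from Lemma C.4 with all shifts equal to zero.

We have $2\ell\lambda/\sqrt s=8\cdot16^k\ell^{3/2}\epsilon^{-1/2}$ and $\ell\lesssim k\log d\lesssim k/\epsilon$. Taking the $k$-th root gives

$$\eta\lesssim Nk\,\epsilon^{1-2/k}. \tag{B.6}$$

**Growth of the objective.** Let $\mathcal F(B)=L(Y-\tilde XB)+\mu\|B\|_*$. The gradient of its first term is $-\tilde X^\top\Psi$. By (B.4) and (B.5), the derivative of that term at $B^*+t\Delta$ in direction $\Delta$, for $0\le t\le1$, is at least

$$c_1Nt\|\Delta\|_F^2-\langle X^\top\mathcal E,\Delta\rangle-2\eta\|\Delta\|_F .$$

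For the nuclear norm we use the standard decomposition (Negahban & Wainwright, 2011). Let $\Delta''$ be the part of $\Delta$ orthogonal to both singular subspaces of $B^*$, and let $\Delta'=\Delta-\Delta''$. Then

$$\|\Delta'\|_*\le\sqrt{2r}\|\Delta\|_F,\qquad\|B^*+\Delta\|_*-\|B^*\|_*\ge\|\Delta''\|_*-\|\Delta'\|_* .$$

Also, $\langle X^\top\mathcal E,\Delta\rangle\le\mu(\|\Delta'\|_*+\|\Delta''\|_*)$. Integrating over $t$, we obtain for $\|\Delta\|_F\le\rho$ that

$$\mathcal F(B^*+\Delta)-\mathcal F(B^*)\ge\frac{c_1N}2\|\Delta\|_F^2-2\big(\eta+\sqrt{2r}\,\mu\big)\|\Delta\|_F . \tag{B.7}$$

Put $\rho_0=C_4\big(\sqrt{rd/N}+k\epsilon^{1-2/k}\big)$. By (B.6), a large constant $C_4$ makes the right side of (B.7) exceed one when $\|\Delta\|_F=\rho_0$.

**Checking the radius.** By (B.4), $\rho^{-1}\lesssim\sqrt{p/O+\log(1/\epsilon)}$. Using $4\le k\le\log(1/\epsilon)\le\log N$, we find

$$\frac{\rho_0}\rho\lesssim\sqrt{\frac{d^2(d+\log N)}N}+\log N\sqrt{\frac dN}+\sqrt{\epsilon\log^3(1/\epsilon)} .$$

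Since $d\le N^{1/16}$ and $N\ge1/\epsilon$, the right side tends to zero as $c\to0$. Hence $\rho_0\le\rho$ for small $c$.

Thus $\mathcal F>\mathcal F(B^*)+1$ on the sphere of radius $\rho_0$ around $B^*$. By convexity, the same holds outside it. Every approximate minimizer in the theorem has $\mathcal F(\hat B)\le\mathcal F(B^*)+1$, so it lies inside the sphere. Undoing the rescaling proves (10). □

## C Technical Lemmas

**Lemma C.1.** *Let $G\in\mathbb R^{N\times n}$ have independent centered rows of $\psi_2$-norm at most one. Fix $m\le N$ and a matrix $V\in\mathbb R^{N\times p}$ with orthonormal columns. Each of the bounds*

$$\|G\|_{[m]}\lesssim\sqrt{n+m\log(eN/m)},\qquad\|V^\top G\|\lesssim\sqrt{p+n}$$

*holds with probability at least $0.999$. Under Assumption 1, if $N/p$ is sufficiently large, then $X^\top X\succeq C_LNI/2$ with the same probability.*

*Proof.* For fixed unit vectors $a$ and $b$, the variable $a^\top Gb$ is sub-Gaussian with an absolute constant. For the first bound, take a union bound over the $\binom Nm$ supports and over $1/4$-nets of sizes $9^m$ and $9^n$. For the second, use nets of sizes $9^p$ and $9^n$. The last claim follows from Theorem 4.6.1 of Vershynin (2018) after whitening. □

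We apply the second bound to $\mathcal E$ conditionally on $X$.

**Lemma C.2** (van Handel, 2025; Strassen, 1965). *There is an absolute constant $c_0\ge1$ with the following property. Every centered random vector $\xi$ with $\|\xi\|_{\psi_2}\le1$ can be coupled with a standard Gaussian vector $g$ so that $\xi=c_0\mathbb E[g\mid\xi]$.*

Van Handel's theorem, also stated in Hua et al. (2026), says that $\xi/c_0$ is dominated by $g$ in the convex order. Strassen's theorem converts this domination into the coupling.

The next two lemmas use the normalization $c_0K=c_0\sigma=1$. They also use Gaussian hypercontractivity (Janson, 1997): a polynomial $f$ of degree $n$ satisfies $\|f\|_{L^t(\gamma)}\le(t-1)^{n/2}\|f\|_{L^2(\gamma)}$ for $t\ge2$.

**Lemma C.3.** *Let $|T|\le s$. Suppose $(\psi_i,z_i)\in\Gamma(\xi_i)$ for $i\in T$, where the $\xi_i\in\mathbb R^p$ are arbitrary, and suppose $\|Z_T\|\le2\ell\lambda$. Then*

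$$\Big\|\sum_{i\in T}\xi_i\psi_i^\top\Big\|_F\le2ks\big(1+2\ell\lambda/\sqrt s\big)^{1/k}.$$

*Proof.* Fix $U$ with $\|U\|_F=1$, and let $f(u,v)=u^\top Uv$. By (8), $b_i:=\tilde{\mathbb E}_{z_i}f=\xi_i^\top U\psi_i$.

Since $k$ is even, the univariate polynomial $t^k-kb_i^{k-1}t+(k-1)b_i^k$ is nonnegative. It is therefore a sum of squares of polynomials of degree at most $k/2$. Substituting $t=f$ and applying $\tilde{\mathbb E}_{z_i}$ gives $b_i^k\le\tilde{\mathbb E}_{z_i}f^k$.

Expand $f^k=h_0+\sum_{\alpha\ne0}h_\alpha H_\alpha$, and write $h=(h_\alpha)_{\alpha\ne0}$. Since $\|f\|_{L^2(\gamma)}=1$, hypercontractivity bounds both $|h_0|$ and $\|h\|$ by $(2k)^k$. Hence

$$\sum_{i\in T}b_i^k\le s|h_0|+\sqrt s\,\|Z_T\|\,\|h\|\le(2k)^k\,s\,\big(1+2\ell\lambda/\sqrt s\big).$$

Apply Hölder's inequality to $\sum_{i\in T}b_i$ and maximize over $U$. □

**Lemma C.4.** *Suppose Assumption 1 holds, $k\ge4$ and $N\ge d^{4k}$. With probability at least $0.999$, the following holds simultaneously for all $\theta_1,\dots,\theta_N$ in the unit ball of $\mathbb R^q$. There is a matrix $A$ with*

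$$(e_i-\theta_i,\,a_i)\in\Gamma(x_i)\ \text{ for all }i,\qquad\|A\|\le2\cdot16^k\sqrt N .$$

*Proof.* Apply Lemma C.2 independently to every $x_i$ and every $e_i$. This gives standard Gaussian vectors with $x_i=\mathbb E[g_i\mid x_i]$ and $e_i=\mathbb E[g_i'\mid e_i]$. Let $\nu_i$ be the conditional law of $(g_i,g_i')$ given $(x_i,e_i)$. It is a product measure, its average over the data is $\gamma$, and the $\nu_i$ are independent. We write $\nu_if$ for $\int f\,d\nu_i$.

*Unshifted moments.* Put $b_i=(\nu_iH_\alpha)_{|\alpha|\le2k}$. Jensen's inequality and hypercontractivity give

$$\mathbb Eb_ib_i^\top\preceq I,\qquad\big(\mathbb E\|b_i\|^4\big)^{1/2}\le\sum_{|\alpha|\le2k}\|H_\alpha\|_{L^4(\gamma)}^2\le9^k(D+1).$$

Apply Markov's inequality to the squared Frobenius norm of $\sum_i(b_ib_i^\top-\mathbb Eb_ib_i^\top)$. With probability at least $0.999$,

$$\Big\|\sum_ib_ib_i^\top\Big\|\le N+32\sqrt N\,9^k(D+1)\le64^kN .$$

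The last step uses $D+1\le(3d/2)^{2k}$, $d^{2k}\le\sqrt N$ and $k\ge4$. On this event,

$$\sum_i(\nu_if)^2\le64^kN\|f\|_{L^2(\gamma)}^2\qquad\text{whenever }\deg f\le2k. \tag{C.1}$$

*Shifted moments.* Let $\nu_i'$ be the image of $\nu_i$ under $(u,v)\mapsto(u,v-\theta_i)$, and set $a_i=(\nu_i'H_\alpha)_{1\le|\alpha|\le2k}$. The functional $\tilde{\mathbb E}_{a_i}$ is integration against $\nu_i'$, so it is nonnegative on squares. The product structure gives $\nu_i'(uv^\top)=x_i(e_i-\theta_i)^\top$. Hence $(e_i-\theta_i,a_i)\in\Gamma(x_i)$.

By Taylor's formula in $v$ and Cauchy–Schwarz,

$$(\nu_i'f)^2=\Big(\sum_\beta\frac{(-\theta_i)^\beta}{\beta!}\,\nu_i\partial_v^\beta f\Big)^2\le e^{\|\theta_i\|^2}\sum_\beta\frac{(\nu_i\partial_v^\beta f)^2}{\beta!}.$$

We have $\partial^\beta H_\alpha=\sqrt{\alpha!/(\alpha-\beta)!}\,H_{\alpha-\beta}$ for $\beta\le\alpha$, and $\sum_\beta\binom\alpha\beta\le2^{|\alpha|}$. So for $\deg f\le2k$,

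$$\sum_\beta\frac{\|\partial_v^\beta f\|_{L^2(\gamma)}^2}{\beta!}\le4^k\|f\|_{L^2(\gamma)}^2 .$$

Summing over $i$ and applying (C.1) to each derivative gives

$$\sum_i(\nu_i'f)^2\le e\cdot256^kN\|f\|_{L^2(\gamma)}^2 .$$

Restricting to $f$ with zero Gaussian mean yields $\|A\|\le2\cdot16^k\sqrt N$. □
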